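# Sampling weights as a second response: the sample size for selecting among independent covariates in an informative survey

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting protects variable selection against informative sampling, but it reduces the effective sample size. We determine how large a sample is really needed. We assume that the $p$ candidate covariates are independent in the population, that boundedly many are influential, that the weights are bounded, and that sampling is Poisson or stratified. Inclusion probabilities may depend in an unknown way on the response, on unobserved variables and on all $p$ covariates. Fix the joint law, with finite information, of the response, the released design information and a finite set of covariates containing the influential ones. Then the minimax sample size for exact selection is $\{1+o(1)\}(\log p)/C$. The constant $C$ is an explicit max–min of information numbers of the unweighted sample distribution, with the weight treated as a second response. For categorical data we also allow effects that vanish as the sample size $n$ grows. A second requirement then appears, in which Kish's design effect multiplies $\log\min(n,p)$ rather than $\log p$. A logistic example shows that this requirement cannot be dropped, and that best-subset pseudo-likelihood BIC can be inefficient by an arbitrarily large factor.

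**Key Words:** Variable selection; Sampling weights; Informative sampling; Design effect; BIC; Minimax sample size.

## 1 Introduction

An analyst searching a survey for the factors behind an outcome must decide what to do with the weights. If they are ignored, the design can create associations and can erase real ones. If they are used, precision is lost, and the loss matters most when there are many candidates. For example, van Alten et al. (2025) report that weighting reduced the effective sample size of genome-wide studies in the UK Biobank by 62% on average.

Xu, Chen and Mantel (2013) conjectured that sampling weights benefit variable selection. They derived a BIC from the weighted pseudo-likelihood and proved its consistency for a fixed number of covariates. Lumley and Scott (2015) developed criteria that adjust for the design effect. More recent work treats selective inference in growing dimension (Jasiak and Tuvaandorj 2026), selection for imputation (An, Dagdoug and Haziza 2026), and support recovery in a fixed-dimensional Gaussian selection model (Song 2026). For estimation, it is known that efficiency can be gained by treating the weights as data (Pfeffermann and Sverchkov 1999; Morikawa, Terada and Kim 2025). To our knowledge, the smallest sample that permits selection under a general informative design has not been identified. Without this benchmark one cannot say how much the weights help, or whether pseudo-likelihood uses them well.

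We obtain the benchmark when the covariates are independent in the population, boundedly many are influential, and the weights are bounded. No regression model and no model for the design are assumed. For a fixed law of the key variables, the minimax sample size is asymptotic to $(\log p)/C$, and below it every rule fails with probability tending to one (Theorem 3). Given which covariates are influential, $C$ depends on the weights only as labels. For categorical data, a single two-step criterion attains this size without knowing the law. It also handles weak effects, under a second condition involving the design effect (Theorem 1). An example shows that this condition is necessary up to a constant (Theorem 4).

Our methods owe much to information theory. Under simple random sampling, $C$ reduces to the mutual-information formula of Aksoylar, Atia and Saligrama (2017) and Scarlett and Cevher (2017). Our search statistic is related to the penalized mutual information decoder of Moulin (2008) and to the extended BIC of Chen and Chen (2008). Decoding only some of several inputs is studied by Bandemer, El Gamal and Kim (2015). The converse uses soft covering (Wyner 1975; Steinberg 1998). The bound on the number of false leads is in the spirit of Chang's inequality (Impagliazzo, Moore and Russell 2014), and the two-step form follows Wasserman and Roeder (2009).

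Three features separate the survey problem from that work. The target is defined in a population from which the data are not a random sample. The design may distort all $p$ covariates at once. Irrelevant covariates can also help to locate influential ones, which is the reason for the maximum in the formula for $C$.

Section 2 sets up the model, and Section 3 defines $C$ and the criterion. Section 4 states the main theorems. Section 5 works out three sampling scenarios, and Section 6 concludes. Proofs are in the Appendix.

## 2 Super-population and sample distribution

The finite population consists of independent copies of $(\mathbf X,V)$ from a super-population $P$. Here $\mathbf X=(X_1,\dots,X_p)$ is the covariate vector. The *extended response* $V$ contains the response $Y$, the weight $W$, and any other released design information, such as a stratum label.

Units are included independently with probability proportional to $1/W$, scaled so that $E_P(1/W)=1$. Given the sample size $n$, the sampled units are independent with law $Q$, where

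$$dQ=W^{-1}\,dP. \tag{2.1}$$

Thus $E_QW=1$, and $D=E_QW^2$ is Kish's design effect. The dependence of $W$ on $(\mathbf X,Y)$ is unrestricted.

Stratified simple random sampling is covered as well, provided that the strata are recorded in $V$, their population shares are known, and their sample shares are bounded away from zero. Indeed, draw multinomial stratum counts with total $n-\lceil n^{2/3}\rceil$. With probability tending to one, a stratified sample of size $n$ can be thinned to these counts, which gives independent draws from $Q$. In the same way, $n+\lceil n^{2/3}\rceil$ independent draws contain a stratified sample of size $n$.

We assume that $X_1,\dots,X_p$ are independent under $P$, with unknown marginal laws. Each $X_j$ may be a vector of dependent items, which is then selected as a whole. Under $Q$ the covariates are generally dependent. The true model is

$$s_0=\{j: X_j\text{ is not independent of }(Y,\mathbf X_{-j})\text{ under }P\},\qquad q=|s_0|\ge1 .$$

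The conditional law of $Y$ given $\mathbf X$ depends only on $\mathbf X_{s_0}$. In a generalized linear model, $s_0$ is the set of nonzero coefficients.

A *core* is a set $T\supseteq s_0$ together with the population law of $(\mathbf X_T,V)$. It may contain irrelevant covariates that affect the design. For a given core, let $\mathcal P_p$ be the class of all super-populations with $p$ independent covariates that contain this core at some positions, the remaining covariates being outside $s_0$. The design may depend on those remaining covariates too.

Except in Theorem 3, we work under the following condition.

**Condition A.** There are fixed integers $t\ge1$ and $K\ge2$ such that $|T|\le t$ and $1/K\le W\le K$. Each $X_j$, and $V$, takes at most $K$ values. For $j\in T$, each possible value of $X_j$ has $Q$-probability at least $1/K$.

Subject to this condition, $n$ and all the distributions may change as $p\to\infty$. For $j\in A$, put $Z=(Y,\mathbf X_{A\setminus\{j\}})$ and

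$$\theta_j(A)=\max_{x,z}\big|P(X_j=x,Z=z)-P(X_j=x)P(Z=z)\big|. \tag{2.2}$$

This is zero if $j\notin s_0$. The smallest population effect is $\theta=\min_{j\in s_0}\theta_j(s_0)>0$.

Finally, let $G$ be any set of covariates such that $\mathbf X_{G^c}$ is independent of $(\mathbf X_G,V)$ under $P$, and put $m=\min(|G|,n)$. One can always take $G=\{1,\dots,p\}$. If the design depends on few covariates, $G$ can be small.

## 3 Selection with the weight as a response

### 3.1 The information in a survey sample

Write $\mathrm{KL}$ for Kullback–Leibler divergence and $Q_j$ for the sample law of $X_j$. For a set $A$ of covariates, define

$$f(A)=\mathrm{KL}\Big(Q_{\mathbf X_A,V}\,\Big\|\,Q_V\otimes\prod_{j\in A}Q_j\Big).$$

For disjoint sets $F$ and $B$, the chain rule gives

$$f(B\cup F)-f(B)=\mathrm{KL}\Big(Q_{\mathbf X_F,\mathbf X_B,V}\,\Big\|\,Q_{\mathbf X_B,V}\otimes\prod_{j\in F}Q_j\Big). \tag{3.1}$$

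In particular, adding $j$ to $B$ increases $f$ by the mutual information $I_Q(X_j;\mathbf X_B,V)$. This quantity is nonnegative and grows with $B$, so $f$ is increasing and supermodular.

The *selection capacity* of the core is

$$C=\min_{j\in s_0}c_j,\qquad c_j=\max_{A:\ j\in A\subseteq T}\ \ \min_{B\subseteq A\setminus\{j\}}\ \frac{f(A)-f(B)}{|A\setminus B|}. \tag{3.2}$$

Locating one covariate among $p$ costs $\log p$ units of information. Covariate $j$ can be located along with a set $A$ if every part of $A$ containing $j$ repays its cost, given the rest of $A$. Formula (3.2) chooses the best such $A$. It counts association with the response, association with the weight, and correlation created by the design.

### 3.2 Implementation by a two-step criterion

Fix $0<\eta\le1/5$. Split the sample at random into parts of sizes $n_2=\lceil\eta n\rceil$ and $n_1=n-n_2$.

**Step 1 (search).** Compute $\hat f$ from the unweighted empirical distribution of the first part. Put $j$ on a list $L$ if there is a set $A\ni j$ with $|A|\le t$ such that

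$$n_1\{\hat f(A)-\hat f(B)\}\ge(1+\eta)\,|A\setminus B|\log p\qquad\text{for all }B\subseteq A\setminus\{j\}. \tag{3.3}$$

This is a BIC comparison in the joint table of $(\mathbf X_A,V)$. The set $A$ must do at least as well as each of its subsets that omits $j$.

**Step 2 (confirmation).** On the second part, estimate probabilities by $\hat P(E)=n_2^{-1}\sum_iW_i1_E(i)$, and substitute them in (2.2) to obtain $\hat\theta_j(A)$. Let $\hat D$ be the average of $W_i^2$ over the first part, and put

$$\delta=2\big\{t\hat D\log(|L|\log p)/n_2\big\}^{1/2}.$$

Select $j$ if $\hat\theta_j(A)>4\delta$ for some $A\subseteq L$ with $j\in A$ and $|A|\le t$. Call the selected set $\hat s$. If $L$ is empty, select nothing.

The procedure needs only $t$ and $\eta$, and takes $O(np^t)$ operations. The numerical values of the weights are used only to examine the list.

## 4 Consistency and the minimal sample size

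We first give a sufficient sample size.

**Theorem 1** *Assume Condition A and let $p\to\infty$. If*

$$nC\ge(1+5\eta)\log p \tag{4.1}$$

*and*

$$n\theta^2\ge1100\,(t/\eta)^2\,D\log(m\log p), \tag{4.2}$$

*then $\Pr(\hat s=s_0)\to1$.*

The numerical constant in (4.2) has not been optimized. Since $m\le\min(n,p)$, and since (4.1) forces $\log p=O(n)$, the logarithm in (4.2) is $O\{\log\min(n,p)\}$ for every design. The reason is that one sampled unit can carry only a bounded amount of distortion. The proof shows that when $\log n=o(\log p)$, the list contains $O(1+n/\log p)$ covariates with high probability, even if the design depends on all $p$.

The next theorem shows that (4.1) is sharp for every core.

**Theorem 2** *Assume Condition A for the core, let $p\to\infty$, and suppose that $nC\le(1-\eta)\log p$ for a fixed $0<\eta<1$. For any sequence of selection rules, even rules that know the law of the core, there are members of $\mathcal P_p$ under which the probability of selecting $s_0$ tends to zero. These members satisfy Condition A, and their covariates outside the core are independent of $(\mathbf X_T,V)$.*

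Together, Theorems 1 and 2 identify the threshold whenever (4.2) is of lower order than (4.1). This includes weak effects with $C=O(\theta^2)$ and $\log m=o(\log p)$, so $p$ may be polynomial in $n$ if the design depends on few covariates. For a fixed core, (4.2) follows from (4.1) for large $p$, and the variables need not be categorical.

**Theorem 3** *Let the covariates take values in a common Euclidean space, and let $V$ be a random vector. Fix a core with $f(T)<\infty$ and with $W$ bounded away from zero and infinity. Then $0<C<\infty$, and for each fixed $0<\eta<1$, as $p\to\infty$,*

$$\sup_{\text{rules}}\ \inf_{P\in\mathcal P_p}\ \Pr(\text{the rule selects }s_0)\ \longrightarrow\ \begin{cases}1,& n\ge(1+\eta)(\log p)/C,\\[2pt] 0,& n\le(1-\eta)(\log p)/C.\end{cases}$$

Two surveys with the same $s_0$ and the same sample table of core covariates, response and weight classes therefore have the same threshold, however different their design effects. Allowing the design to depend on all the other covariates does not change it.

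Let $C^\circ$ denote (3.2) computed with $Y$ in place of $V$.

**Proposition 1** *Under Condition A, the following hold.*

(a) $\theta^2/(4qD)\le C\le\log K$.

(b) *$C\ge C^\circ$. For rules that use only the covariates and $Y$, Theorem 2 holds with $C^\circ$ in place of $C$.*

(c) *If $T=s_0$, then*

$$C=\min_{B\subsetneq s_0}\frac{f(s_0)-f(B)}{|s_0\setminus B|}. \tag{4.3}$$

*If, in addition, sampling is stratified and $V$ consists of $Y$ and the stratum label, then $C$ is a concave function of the sample allocation.*

Parts (a) and (b) give a precise form to the conjecture of Xu, Chen and Mantel (2013). Observing the weights never lowers the capacity. It also keeps the capacity positive, whereas $C^\circ$ can be zero.

Part (c) makes the best allocation for the core $T=s_0$ a concave maximization problem. If $q=1$ and the strata determine $Y$, its value is the Shannon capacity of the channel from the stratum label to the influential covariate.

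## 5 Three sampling scenarios

In this section the covariates are independent uniform signs under $P$, and $V=(Y,W)$ with $Y=\pm1$. The response follows the logistic model

$$P(Y=y\mid\mathbf X)=(1+b\,yX_J)/2$$

for one unknown index $J$. Hence $\theta=b/4$. Write

$$\iota(z)=\tfrac12\{(1+z)\log(1+z)+(1-z)\log(1-z)\}=z^2/2+O(z^4).$$

### 5.1 Scenario 1: A weak effect under informative sampling

Fix a weight distribution $\Gamma$ with finite positive support and mean one. Fix a function $g$ with $E_\Gamma\{Wg(W)\}=1$. Let $b\to0$, and let the sample law of $(X_J,Y,W)$ be

$$Q(x,y,w)=\tfrac14\,\Gamma(w)\{1+b\,xy\,g(w)\}. \tag{5.1}$$

Weighting (5.1) by $w$ recovers the logistic model. The function $g$ describes how the design spreads the association over the weight classes. With $T=\{J\}$,

$$C=E_\Gamma\,\iota\{bg(W)\}\sim \tfrac12b^2E_\Gamma g^2,\qquad C^\circ=\iota(bE_\Gamma g).$$

Suppose for now that the other covariates are independent of $(X_J,Y,W)$. Let $l_n(\hat{\boldsymbol\beta}_s)$ be the maximized weighted log-likelihood of the logistic model with covariates $s$ and no intercept.

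**Proposition 2** *In this model, let $p\to\infty$ with $\log p=o(n)$, and suppose that $nb^2\le2(1-\eta)D\log p$ for a fixed $0<\eta<1$. With probability tending to one, no criterion of the form $-2l_n(\hat{\boldsymbol\beta}_s)+\mathrm{pen}(|s|)$ is minimized over all subsets at $s_0$.*

Table 5.1 collects the consequences of Theorems 1 and 2 and Propositions 1 and 2.

**Table 5.1**
**First-order sample sizes in Scenario 1, in units of $2b^{-2}\log p$.**

| Method | Sample size |
|---|---|
| Best-subset pseudo-likelihood BIC, any size-based penalty | at least $D$ |
| Any rule that ignores the weights | at least $1/(E_\Gamma g)^2$ |
| Optimal rule (approached by Section 3.2 as $\eta\downarrow0$) | $1/E_\Gamma g^2$ |

By the Cauchy–Schwarz inequality, $D\,E_\Gamma g^2\ge1$, with equality only if $g(w)=w/D$. Pseudo-likelihood BIC is thus inefficient for every other $g$, by a factor that can be arbitrarily large. If $E_\Gamma g=0$, the covariates and the response are exactly independent in the sample, and no sample size suffices without the weights.

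### 5.2 Scenario 2: Spurious correlation

Xu, Chen and Mantel (2013) made selection harder in their simulations by stratifying on the sum of two binary covariates, with allocation 2:1:2. Apply this plan to $X_J$ and an irrelevant covariate $X_{J'}$. The weight is $5/8$ when the two agree and $5/2$ otherwise, so $W$ determines their product.

With $T=\{J,J'\}$, direct calculation gives $f(\{J\})=f(\{J'\})=\iota(b)$ and $f(T)=\log2+\iota(b)$. Hence

$$C=\{\log2+\iota(b)\}/2,$$

whereas $C=\iota(b)$ under simple random sampling.

By Theorem 1, a sample size of order $\log p+b^{-2}\log\log p$ suffices under this plan. Simple random sampling needs order $b^{-2}\log p$. The distortion points to the pair, and the weighted step decides which member is influential. This gain comes from an irrelevant covariate and is absent from the classical formula (4.3).

### 5.3 Scenario 3: A design that depends on many covariates

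Return to the core (5.1), and now allow all designs in $\mathcal P_p$.

**Theorem 4** *Let $n,p\to\infty$ and $b\to0$. Suppose that, for a fixed $0<\eta<1$,*

$$nb^2\le2(1-\eta)D\log\min(n,p).$$

*For any sequence of selection rules, there are members of $\mathcal P_p$ with core (5.1) under which the probability of selecting $s_0$ tends to zero.*

In this family, therefore, (4.1) is necessary with its leading constant, and (4.2) with $m=\min(n,p)$ is necessary up to a numerical factor. The least favourable design makes almost $\min(n,p)$ irrelevant covariates resemble the influential one.

## 6 Concluding remarks

Selection from a weighted sample involves two tasks. Locating candidates costs $\log p$, and it is governed by the unweighted sample distribution with the weight adjoined to the response. Deciding which candidates matter in the population requires weighting, but only over the candidates found. Pseudo-likelihood BIC uses weighting for both tasks, and Scenario 1 shows what this can cost.

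The theory assumes independence between covariates, or groups of covariates, in the population. It also assumes a bounded core and bounded weights, and it does not cover cluster sampling. The results are asymptotic, and the thresholds in Step 2 are conservative. When (4.2) is the binding condition, we have established its order only in the family (5.1). The exact constant for a general core in that regime remains open.

## Appendix

For $F\ne\emptyset$ and $B$ disjoint, with $|F\cup B|\le t$, let

$$\mathcal E(F,B)=\big\{n_1[\hat f(B\cup F)-\hat f(B)]\ge(1+\eta)|F|\log p\big\}.$$

We use one published inequality (Agrawal 2020). If $\hat\mu$ is the empirical law of $k$ independent draws from a law $\mu$ on $d$ points, then

$$E\exp\{\lambda k\,\mathrm{KL}(\hat\mu\|\mu)\}\le(1-\lambda)^{-(d-1)},\qquad0\le\lambda<1. \tag{A.1}$$

### A.1 Two lemmas

**Lemma 1** *Condition on a $\sigma$-field that determines $(\mathbf X_B,V)$ for the first $n_1$ units. Suppose that the entries $X_{ij}$, $i\le n_1$, $j\in F$, are then independent with laws $P_j$. The conditional probability of $\mathcal E(F,B)$ is at most $\kappa p^{-(1+\eta/2)|F|}$, where $\kappa$ depends only on $K,t,\eta$.*

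*Proof.* Let $Z=(\mathbf X_B,V)$, and let $n_z$ count the units with $Z=z$. In the empirical version of (3.1), replacing each $\hat Q_j$ by $P_j$ can only increase the divergence. Therefore

$$n_1\{\hat f(B\cup F)-\hat f(B)\}\le\sum_z n_z\,\mathrm{KL}\Big(\hat Q_{\mathbf X_F\mid z}\,\Big\|\,\prod_{j\in F}P_j\Big).$$

The terms are conditionally independent. Apply (A.1) to each with $\lambda=(1+\eta/2)/(1+\eta)$, and use Markov's inequality. One may take $\kappa=(1-\lambda)^{-K^{t+1}}$. ∎

**Lemma 2** *For disjoint $F,B\subseteq T$, let $I=f(B\cup F)-f(B)$, and let $\omega$ be the likelihood ratio of the two laws in (3.1). Then $E_Q\log^2\omega=O(I)$ and*

$$n_1\{\hat f(B\cup F)-\hat f(B)\}\ge n_1I-O_p\big(\sqrt{n_1I}+1\big).$$

*Proof.* Condition A gives $\omega\le K^t$. On $[0,K^t]$, the function $z\log^2z$ is bounded by a constant times $z\log z-z+1$. Integrating against the second law in (3.1) proves the first claim.

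Let $\hat Q$ be the empirical law of $(\mathbf X_F,Z)$, where $Z=(\mathbf X_B,V)$. Expanding $\mathrm{KL}(\hat Q\|Q_Z\otimes\prod_FQ_j)$ in two ways gives

$$\hat f(B\cup F)-\hat f(B)=E_{\hat Q}\log\omega+\mathrm{KL}(\hat Q\|Q)-\mathrm{KL}(\hat Q_Z\|Q_Z)-\sum_{j\in F}\mathrm{KL}(\hat Q_j\|Q_j).$$

The first term is $I+O_p(\sqrt{I/n_1})$ by the first claim. The second is nonnegative. The others are $O_p(1/n_1)$ by (A.1). ∎

### A.2 Proof of Theorem 1

Taking $B=A\setminus\{j\}$ in (3.2) shows that $C\le\log K$. Hence (4.1) gives $n\to\infty$ and $\log(m\log p)=o(n)$.

**The list contains $s_0$.** For large $p$, (4.1) implies $n_1C\ge(1+2\eta)\log p$. For $j\in s_0$, take a set $A$ attaining $c_j$. Every $B\subseteq A\setminus\{j\}$ satisfies

$$n_1\{f(A)-f(B)\}\ge(1+2\eta)|A\setminus B|\log p.$$

There are boundedly many such comparisons. By Lemma 2, $s_0\subseteq L$ with probability tending to one.

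**The list is short.** We show that, with probability tending to one,

$$\log(|L|\log p)\le(4t/\eta)\log(m\log p). \tag{A.2}$$

If $m>p^{\eta/(4t)}$, this follows from $|L|\le p$. Assume then that $m\le p^{\eta/(4t)}$. It is enough to prove $|L|\le tm$.

*Case $m=|G|$.* The ratio $dQ/dP$ is a function of $V$. Under $Q$, the covariates outside $G$ therefore keep their product law and remain independent of $(\mathbf X_G,V)$. If some $j\notin G$ is listed by means of $A$, then $\mathcal E(A\setminus G,A\cap G)$ occurs. By Lemma 1, the probability that this happens for some $A$ is at most

$$\sum_{a=1}^t p^a(m+1)^t\,\kappa p^{-(1+\eta/2)a}\to0 .$$

Thus $L\subseteq G$ with probability tending to one.

*Case $m=n$.* Let $Q_0$ be the law under which $\mathbf X$ has its population distribution and $V$ is independent of $\mathbf X$ and uniform on $K$ points. By (2.1),

$$Q(\mathbf x,v)\le K\,P(\mathbf X=\mathbf x)=K^2Q_0(\mathbf x,v). \tag{A.3}$$

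Put $r=\lceil15n\log K/(\eta\log p)\rceil$, which is at most $n$ for large $p$.

Suppose that $|L|>tr$. Starting with $G_0=\emptyset$, repeat the following for $i=1,\dots,r$. Choose a listed $j\notin G_{i-1}$ and a set $A$ that lists it, and put

$$F_i=A\setminus G_{i-1},\qquad B_i=A\cap G_{i-1},\qquad G_i=G_{i-1}\cup F_i.$$

Such a $j$ exists because $|G_{i-1}|\le t(i-1)$. By (3.3), all the events $\mathcal E(F_i,B_i)$ occur.

Now fix a sequence of sets of this form. Under $Q_0$, the columns in $F_i$ are independent of $V$ and of the columns in $G_{i-1}$, and these determine the earlier events. Lemma 1 can therefore be applied successively. Summing over all sequences,

$$Q_0^{n_1}(|L|>tr)\le\Big\{\sum_{a=1}^tp^a(tr+1)^t\,\kappa p^{-(1+\eta/2)a}\Big\}^r\le p^{-\eta r/5}\le K^{-3n}$$

for large $p$, where we used $r\le n\le p^{\eta/(4t)}$. By (A.3), the corresponding probability under $Q$ is at most $K^{2n}K^{-3n}\to0$. This proves (A.2).

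**Confirmation succeeds.** Condition on the first part of the sample. We may assume that $s_0\subseteq L$, that (A.2) holds, and that $0.95D\le\hat D\le1.05D$. Then $\delta\to0$.

For any event $E$, the variable $W1_E$ has $Q$-mean $P(E)$ and variance at most $D$, and lies in $[0,K]$. For large $p$, Bernstein's inequality gives

$$\Pr\{|\hat P(E)-P(E)|>\delta\}\le2\exp\Big\{-\frac{n_2\delta^2}{2D+2K\delta/3}\Big\}\le2(|L|\log p)^{-t}.$$

Step 2 uses $O(|L|^t)$ events. With probability tending to one, all of them are estimated within $\delta$. In that case

$$|\hat\theta_j(A)-\theta_j(A)|\le3\delta+\delta^2<4\delta$$

for every pair $(j,A)$ examined. No $j\notin s_0$ is then selected. Moreover, by (A.2) and (4.2),

$$64\delta^2\le1024\,(t/\eta)^2\hat D\,n^{-1}\log(m\log p)<\theta^2 .$$

Hence every $j\in s_0$ is selected by means of $A=s_0$. ∎

### A.3 Proof of Theorem 2

**A random placement.** Form $|T|$ disjoint groups of $M=\lfloor p/|T|\rfloor$ positions, one group for each $u\in T$. Place the core covariate $u$ at a uniformly chosen position in its group. Fill the other positions of that group with covariates of law $Q_u$ that are independent of everything else. Fill any leftover positions with independent uniform signs. Each placement gives a member of $\mathcal P_p$ of the required kind. We show that the average probability of success tends to zero.

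Let $R=(1-\eta/2)(\log p)/n$. Some $j\in s_0$ has $c_j<R$. Choose $A\subseteq T$ to maximize $f(A)-R|A|$. If $j$ belonged to $A$, then (3.2) would give $c_j\ge R$. Hence $j\in U:=T\setminus A$. Maximality also gives

$$n\{f(A\cup B)-f(A)\}\le(1-\eta/2)|B|\log p,\qquad B\subseteq U. \tag{A.4}$$

Reveal the positions of $A$ to the rule, and write $Z_i=(\mathbf X_{i,A},V_i)$.

Let $\mathbb P_0$ be the law of the data when every column in the groups $u\in U$ is independent noise of law $Q_u$. Define a *planting* operation $\Pi$ as follows. It chooses uniform positions $\ell=(\ell_u)_{u\in U}$, one in each group. It then overwrites these entries in each row $i$ by an independent draw from $Q(\mathbf X_U\in\cdot\mid Z_i)$. The actual data have law $\mathbb P_1=\Pi\mathbb P_0$.

**Planting is undetectable.** For $B\subseteq U$, put

$$\Lambda_B(\ell)=\prod_{i=1}^n\frac{Q\{\mathbf X_B=(X_{i,\ell_u})_{u\in B}\mid Z_i\}}{\prod_{u\in B}Q_u(X_{i,\ell_u})}.$$

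Then $d\mathbb P_1/d\mathbb P_0=M^{-|U|}\sum_\ell\Lambda_U(\ell)$. Let $E_\ell$ be the event that $\Lambda_B(\ell)\le p^{(1-\eta/4)|B|}$ for all nonempty $B\subseteq U$.

When the planting is at $\ell$, the mean of $\log\Lambda_B(\ell)$ is the left side of (A.4). Its variance is $O(\log p)$ by Lemma 2. By Chebyshev's inequality, $E_\ell$ then has probability tending to one. Consequently,

$$\Xi=M^{-|U|}\sum_\ell\Lambda_U(\ell)1_{E_\ell}\qquad\text{satisfies}\qquad\mathbb E_0\Xi\to1 .$$

Suppose that $\ell$ and $\ell'$ agree exactly on $B$. Under $\mathbb P_0$, given the $Z_i$ and the shared columns, $\Lambda_U(\ell)$ and $\Lambda_U(\ell')$ are independent. Each has conditional mean $\Lambda_B(\ell)$. Therefore

$$\mathbb E_0\{\Lambda_U(\ell)1_{E_\ell}\Lambda_U(\ell')1_{E_{\ell'}}\}\le\mathbb E_0\big[\Lambda_B(\ell)^2\,1\{\Lambda_B(\ell)\le p^{(1-\eta/4)|B|}\}\big]\le p^{(1-\eta/4)|B|}.$$

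This also holds for $B=\emptyset$, with $\Lambda_\emptyset=1$. Such pairs form a fraction at most $M^{-|B|}$ of all pairs. Summing over $B$ gives $\mathbb E_0\Xi^2\le1+o(1)$, so $\Xi\to1$ in $L^2(\mathbb P_0)$. The difference $d\mathbb P_1/d\mathbb P_0-\Xi$ is nonnegative and has mean $o(1)$. Hence the total variation distance between $\mathbb P_1$ and $\mathbb P_0$ tends to zero.

**The planted position cannot be found.** Fix an integer $r$. Markov kernels contract total variation, so $\Pi^{r-1}\mathbb P_0$ is within $o(1)$ of $\mathbb P_0$. Apply $\Pi$ once more and record the positions that it chooses. The joint law of the true positions and the actual data is then within $o(1)$ of the joint law of the last positions and the data after $r$ plantings.

With probability tending to one, the $r$ plantings use distinct positions. On this event, their order does not affect the law of the data. The $r$ positions used for $j$ are therefore exchangeable given the data. A selected set of size $q$ contains the last of them with probability at most $q/r+o(1)$.

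Correct selection requires a set of size $q$ that contains the position of $j$. Since $r$ is arbitrary, its probability tends to zero. ∎

### A.4 Proof of Theorem 3

Clearly $C\le f(T)<\infty$. Let $j\in s_0$. If $I_Q(X_j;\mathbf X_{s_0\setminus\{j\}},V)$ were zero, then by (2.1) $X_j$ would be independent of $(\mathbf X_{s_0\setminus\{j\}},Y)$ under $P$, which is impossible. Taking $A=s_0$ in (3.2) and using the monotonicity of $f$ gives

$$c_j\ge q^{-1}I_Q(X_j;\mathbf X_{s_0\setminus\{j\}},V)>0. \tag{A.5}$$

For the lower bound, repeat the proof of Theorem 2 with Radon–Nikodym derivatives in place of ratios of probabilities. Finite alphabets were needed only to control $\log\Lambda_B$. It is now a sum of $n=O(\log p)$ independent terms with a fixed integrable law. By the law of large numbers, it differs from its mean by $o_p(\log p)$, which suffices.

For the upper bound, group the covariates and the components of $V$ by nested finite partitions that generate the Borel sets. The grouped divergences increase to the finitely many values $f(A)$, $A\subseteq T$. The grouped capacity therefore converges to $C$. Irrelevant covariates remain irrelevant after grouping. Once the partitions are fine enough, every member of $s_0$ has a positive effect (2.2).

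Fix such a grouping, and a tuning constant for Section 3.2, so that (4.1) holds. Use the grouped variables in both steps, but keep the exact weights in $\hat P$ and $\hat D$. Condition A holds for some $K$ that depends only on the core and the grouping. With $G=\{1,\dots,p\}$, the proof of Theorem 1 does not require $W$ to be a function of the grouped $V$.

Finally, (4.2) holds because $\theta$ is fixed and $\log(n\log p)=o(n)$. Theorem 1 applies along every sequence of members of $\mathcal P_p$, so the convergence is uniform. ∎

### A.5 Proof of Proposition 1

(a) The upper bound was shown in Section A.2. Fix $j\in s_0$, let $Z=(Y,\mathbf X_{s_0\setminus\{j\}})$, and choose $x,z$ attaining $\theta_j(s_0)$. Put

$$\psi=W\,\{1(X_j=x)-Q_j(x)\}\,\{1(Z=z)-P(Z=z)\}.$$

Let $Q'$ be the product of the $Q$-laws of $X_j$ and $(\mathbf X_{s_0\setminus\{j\}},V)$. Then $|E_Q\psi|=\theta_j(s_0)$ and $E_{Q'}\psi=0$, and both second moments are at most $D$. By the Cauchy–Schwarz inequality,

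$$\theta^2\le\sum\big(\sqrt Q-\sqrt{Q'}\big)^2\cdot\sum\psi^2\big(\sqrt Q+\sqrt{Q'}\big)^2\le4D\,\mathrm{KL}(Q\|Q').$$

Now apply (A.5).

(b) Each difference $f(A)-f(B)$ is a sum of terms $I_Q(X_j;\mathbf X_{B'},V)$. None of these increases when $V$ is replaced by $Y$. For rules that see only $(\mathbf X,Y)$, the proof of Theorem 2 applies with $Z_i=(\mathbf X_{i,A},Y_i)$.

(c) Let $R$ be the minimum in (4.3), attained at $B^*$. Taking $A=s_0$ in (3.2) gives $C\ge R$. Conversely, take $j\in s_0\setminus B^*$ and any $A\subseteq s_0$ containing $j$. By supermodularity and the definition of $R$,

$$\begin{aligned}f(A)-f(A\cap B^*)&\le\{f(s_0)-f(B^*)\}-\{f(s_0)-f(A\cup B^*)\}\\&\le R\,|s_0\setminus B^*|-R\,|s_0\setminus(A\cup B^*)|=R\,|A\setminus B^*|.\end{aligned}$$

Thus $c_j\le R$.

For concavity, write $\mathrm{Ent}$ for Shannon entropy. Then

$$f(s_0)-f(B)=\sum_{j\in s_0\setminus B}\mathrm{Ent}_Q(X_j)-\mathrm{Ent}_Q(\mathbf X_{s_0\setminus B}\mid\mathbf X_B,V).$$

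The marginal entropies are concave in the allocation. The last term is linear in it, because $V$ contains the stratum label and the within-stratum laws are fixed. A minimum of concave functions is concave. ∎

### A.6 Proof of Proposition 2

The maximized pseudo-likelihood of the model $\{j\}$ is a strictly increasing function of $|S_j|$, where $S_j=\sum_iW_iY_iX_{ij}$. The function is the same for every $j$. For the true index,

$$|S_J|=nb+O_p(\sqrt n)\le\{2(1-\eta)nD\log p\}^{1/2}+O_p(\sqrt n).$$

Given the weights and responses, the other $S_j$ are independent sums of random signs with bounded coefficients. Their common variance is $nD\{1+o_p(1)\}$.

We use Kolmogorov's exponential lower bound (Stout 1974, Theorem 5.2.2). A sum of independent, centred, uniformly bounded variables with variance $\sigma^2$ exceeds $x\sigma$ with probability at least $\exp[-\{1+o(1)\}x^2/2]$ when $x\to\infty$ and $x=o(\sigma)$. Hence each irrelevant $S_j$ exceeds $\{2(1-\eta/2)nD\log p\}^{1/2}$ with conditional probability at least $p^{-1+\eta/4}$.

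With probability tending to one, at least one of them does so. That model has the same size as $s_0$ and a larger pseudo-likelihood. ∎

### A.7 Proof of Theorem 4

Let $k$ be the largest odd integer not exceeding $\min\{p,\ b^{-2}/\log(1/b)\}$. The hypothesis gives $n\le2Db^{-2}\log n$, and hence $\log\min(n,p)\le\{1+o(1)\}\log k$.

For independent uniform signs, let

$$\mu_k=E\{X_1\,\mathrm{sign}(X_1+\dots+X_k)\}=2^{-(k-1)}\binom{k-1}{(k-1)/2}.$$

This is of order $k^{-1/2}$, so $a=b/\mu_k\to0$. Put $u(w)=g(w)-w/D$, which satisfies $E_\Gamma\{Wu(W)\}=0$. For $J\le k$, define

$$Q^{(J)}(\mathbf x,y,w)=2^{-p-1}\Gamma(w)\Big\{1+\frac{b\,w\,yx_J}{D}+a\,u(w)\,y\,\mathrm{sign}(x_1+\dots+x_k)\Big\}.$$

For small $b$, this is a probability distribution. Multiplying by $w$ and summing over $w$ gives $2^{-p-1}(1+b\,yx_J)$, the required population model. Summing over the covariates other than $x_J$ gives (5.1), because $a\mu_k=b$. Each $Q^{(J)}$ therefore arises from a member of $\mathcal P_p$ with $s_0=\{J\}$.

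Let $Q^*$ be the same expression without its middle term. It does not depend on $J$, and

$$\frac{dQ^{(J)}}{dQ^*}=1+\frac{b\,W\,YX_J}{D}\{1+O(a)\}.$$

Under $Q^{(J)}$, the logarithm of this ratio has mean $\{1+o(1)\}b^2/(2D)$ and variance $O(b^2)$. The log-likelihood ratio of the whole sample thus has mean at most $\{1-\eta+o(1)\}\log k$ and variance $O(\log k)$. By Chebyshev's inequality, the likelihood ratio is at most $k^{1-\eta/2}$ with probability tending to one, uniformly in $J$.

For any rule $\tilde s$, it follows that

$$\frac1k\sum_{J=1}^k\Pr\nolimits_{Q^{(J)}}(\tilde s=\{J\})\le o(1)+k^{-\eta/2}\sum_{J=1}^k\Pr\nolimits_{Q^*}(\tilde s=\{J\})\le o(1)+k^{-\eta/2}\to0 .$$

∎
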